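# Capture of Peer-to-Peer CVaR Risk Markets by a Monopolist Insurer, and the Settlement Rule That Limits It

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-to-peer trading of Arrow–Debreu securities is expected to shield prosumers from a monopolist insurer. We show that this protection can fail almost completely. In our Stackelberg game, a risk-neutral and fully informed insurer offers finite menus of bilateral contracts. Then $N$ prosumers with CVaR preferences choose contracts, anticipating the prices of a complete competitive market that opens afterwards. Losses are exogenous, integrable and arbitrarily dependent, and the probability space is atomless.

We prove that the insurer can collect a fraction $1-O(1/N)$ of the sum of the stand-alone risk premia, as the only outcome that survives iterated strict dominance. Premia are computed at the community's lowest CVaR level, on which the constant depends.

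We then replace competitive prices by Shapley settlement. The insurer's pessimistic value becomes exactly the Hart–Mas-Colell potential. Among budget-balanced rules that never charge more than the stand-alone premium, Shapley settlement is the only one that minimizes, for all losses, the equilibrium profit reachable by improving moves from the status quo. The potential exceeds the premium of the pooled loss by $O(\sqrt N)$ when variances are bounded. For independent losses, we find the sharp growth of the worst ratio between the two as a function of the CVaR level.

**Keywords:** Stackelberg game; Pessimistic bilevel problem; Risk sharing; Shapley value; Electricity market

## 1. Introduction

Prosumers in a decentralized electricity market face uncertain generation and demand. They can buy cover from an insurance company, or they can trade state-contingent claims among themselves. The second option is attractive because individual risks partly cancel. For $N$ independent Gaussian losses of equal size, the individual risk premia add up to order $N$, while the premium of the total loss is of order $\sqrt N$.

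Shilov et al. (2023) combine both options in a Stackelberg game led by an insurer that posts linear prices. They draw two conclusions. First, a small discount brings the insurer's *pessimistic* value, computed at the followers' equilibrium that is worst for it, close to its *optimistic* value. Second, their experiments indicate that inter-agent trading moves much of the surplus from the insurer to the prosumers.

An insurer that knows its customers need not post linear prices. It can offer each of them specific bundles of securities, and every bundle sold changes the prices at which the others trade. This raises three questions: **i)** does the peer-to-peer market still protect the prosumers against such offers? **ii)** If not, which way of settling their trades protects them best? **iii)** How much can the insurer earn under that settlement?

### 1.1. Related Work

Complete risk markets with coherent risk measures are analyzed by Ralph and Smeers (2015), and applied to energy communities by Moret et al. (2020) and Vespermann et al. (2021). Boonen and Ghossoub (2023) show that a monopolist can take the whole surplus of an isolated policyholder. Ghossoub et al. (2024) propose peer-to-peer sharing as a way to avoid that outcome. Anthropelos and Kardaras (2017) study strategic behavior inside a risk market, and Blier-Wong and Lauzier (2026) study pools whose members never lose from entry. Our concern is a strategic party outside the pool.

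The closest ideas come from contracting with externalities. Segal (1999) and Spiegler (2000) explain how a principal profits by worsening outside options. Segal (2003), Winter (2004) and Bernstein and Winter (2012) obtain unique implementation by *divide and conquer*, and Chan (2025) extends it to weighted potential games. In that literature, unique implementation with bilateral contracts typically costs the principal a substantial share of its profit. Here it costs a vanishing share, because the insurer can design the externalities through market prices. The manipulation of prices through endowments is classical (Postlewaite, 1979). Our long chain of small eliminations is in the spirit of Abreu and Matsushima (1992), but no contract of ours refers to another agent's choice or to a price.

The potential of the Shapley value is due to Hart and Mas-Colell (1989), and Ui (2000) links it to potential games. Anshelevich et al. (2008) use it to bound equilibrium costs. Moulin and Shenker (2001) prove a related minimax property of the Shapley value for submodular cost sharing. We borrow these tools for parts (i) and (iii) of Theorem 11.

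### 1.2. Contributions and Paper Organization

We work with CVaR agents, exogenous losses, complete information and an atomless probability space.

Our main result, Theorem 8, answers question i) negatively for every joint distribution of integrable losses. The insurer can make all prosumers but one pay almost their entire stand-alone premium for contracts with arbitrarily small payoffs. Once general bilateral contracts are allowed, the pessimistic and optimistic values are still close in large communities, but the gains from pooling go to the insurer. Proposition 10 shows that, for independent losses, offering each prosumer a single policy on her own loss cannot achieve this.

Theorem 11 answers question ii). It gives the insurer's exact pessimistic value under Shapley settlement, for arbitrary finite menus and without submodularity. It also shows that this rule is uniquely optimal for equilibria reachable from the status quo. Theorem 12 answers question iii).

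Sections 2 and 3 present the agents and the market. Section 4 contains the analysis and Section 5 an illustration. Two probabilistic estimates are proved in the Appendix.

## 2. Problem Description

### 2.1. Agents

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, be the set of prosumers. Uncertainty is described by an atomless probability space. A finite scenario model has this form once a public uniform lottery is added to it.

We take the outcome of electricity trading as given. Let $\mathcal X$ be the space of integrable random variables with mean zero, and let $L_n\in\mathcal X$ be prosumer $n$'s cost net of its mean. For a profile $X\in\mathcal X^N$ and $P\subseteq\mathcal N$, write $X_P=\sum_{n\in P}X_n$. Let $X^P$ be the profile obtained by setting the coordinates outside $P$ to zero. The total loss is $S=L_{\mathcal N}$.

The insurance company is risk neutral and knows the data of the model.

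### 2.2. Risk Attitudes

Prosumer $n$ evaluates losses by CVaR at a level $\chi_n\in(0,1)$:
$$\rho_n(X)=\max_{z\in Q_n}\mathbb E[zX],\qquad Q_n=\Big\{z:\ 0\le z\le \tfrac1{1-\chi_n},\ \mathbb Ez=1\Big\}.$$
Set
$$\beta=1-\min_n\chi_n,\qquad b=\min\{\beta,1-\beta\},\qquad Q=\bigcap_nQ_n=\{z:0\le z\le1/\beta,\ \mathbb Ez=1\}.$$
For $X\in\mathcal X$, the community's *risk premium* is
$$D(X)=D_\beta(X)=\max_{z\in Q}\mathbb E[zX]=\min_{v\in\mathbb R}\big\{v+\mathbb E(X-v)^+/\beta\big\}$$
(Rockafellar and Uryasev, 2000). We write $\partial D(X)$ for the set of maximizers.

We call $D(S)$ the *pooled premium* and $D(L_n)$ the *stand-alone premium*. When the levels $\chi_n$ coincide, $D(L_n)$ is the most that prosumer $n$ would pay for full cover in the absence of any peer-to-peer market.

We use the following standard facts.

- $D$ is nonnegative, sublinear, law invariant and nonincreasing in $\beta$.
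- Conditional expectation does not increase $D$.
- $|D(X)-D(Y)|\le\min\{\|X-Y\|_\infty,\ \mathbb E|X-Y|/\beta\}$.
- $X$ has a *tail event* $A$, meaning that $\mathbb P(A)=\beta$ and $\mathbf 1_A/\beta\in\partial D(X)$. The maximizer is unique if $X$ has a continuous law.

The two formulas for $D$ also give
$$\beta D_\beta(X)=(1-\beta)D_{1-\beta}(-X),\qquad D_{1/2}(X)=\min_v\mathbb E|X-v|.\tag{1}$$

## 3. Design of the Risk-Hedging Market

### 3.1. Inter-Agent Trading

Suppose that the prosumers enter a complete Arrow–Debreu market with positions $X\in\mathcal X^N$. Given a bounded price density $z$ of mean one, prosumer $n$ chooses an integrable final position $Z_n$ to minimize $\mathbb E[z(X_n-Z_n)]+\rho_n(Z_n)$. The market clears if $\sum_nZ_n=X_{\mathcal N}$. The following fact is well known (Ralph and Smeers, 2015).

**Lemma 1.** *The equilibrium prices are the elements of $\partial D(X_{\mathcal N})$. At such a price $z$, prosumer $n$'s cost is $\mathbb E[zX_n]$.*

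*Proof.* Her optimal value is $\mathbb E[zX_n]$ if $z\in Q_n$, and $-\infty$ otherwise. In the first case, $Z_n$ is optimal exactly when $\rho_n(Z_n)=\mathbb E[zZ_n]$. At an equilibrium, therefore, $z\in Q$ and $\mathbb E[zX_{\mathcal N}]=\sum_n\rho_n(Z_n)\ge D(X_{\mathcal N})$. Conversely, any $z\in\partial D(X_{\mathcal N})$ supports the allocation in which a least risk-averse prosumer holds $X_{\mathcal N}$. ■

The market thus allocates risk efficiently and divides the cost $D(X_{\mathcal N})$ in one particular way. A platform could keep the allocation and change only the cash payments.

**Definition 2.** A *settlement rule* is a map $c:\mathcal X^N\to\mathbb R^N$ such that
$$\sum_nc_n(X)=D(X_{\mathcal N}),\qquad c_n(X)\le D(X_n).$$
It is *competitive* if, for each $X$, there is $z\in\partial D(X_{\mathcal N})$ with $c_n(X)=\mathbb E[zX_n]$ for all $n$.

Every settlement rule has $c_n(X)\le0$ when $X_n=0$. Consequently,
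$$\sum_{n\in P}c_n(X^P)\ge D(X_P),\qquad c_n(X^{\{n\}})=D(X_n),\qquad c_n(0)=0.\tag{2}$$

### 3.2. Two-Level Design with an Insurance Company

A contract pays $J\in\mathcal X$ in exchange for a premium $t\in\mathbb R$. Centering $J$ loses no generality, and it makes $t$ the insurer's expected profit. We describe a contract offered to prosumer $n$ by the pair $(X_n,t_n)$, where $X_n=L_n-J$ is her resulting position. The timeline is as follows.

1. The insurer publicly offers each prosumer a finite menu, which contains the *null option* $(L_n,0)$.
2. The prosumers simultaneously choose one option each.
3. Their positions are settled by the rule $c$.

Prosumer $n$'s cost is $t_n+c_n(X)$, and the insurer's profit is $\sum_nt_n$. Under a competitive rule, prosumers are price takers in stage 3 and correctly anticipate that stage when they choose in stage 2. Mixed strategies are evaluated by expected cost.

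**Definition 3.** The *optimistic value* $V^O$ is the supremum, over offers, of the expected profit at the best mixed Nash equilibrium of stage 2. The *pessimistic value* $V^P$ is defined in the same way with the worst equilibrium.

A profile is *reachable* if it arises from the all-null profile through finitely many unilateral, strictly improving moves. The *reachable value* $V^R$ is the supremum of the profit over offers and reachable pure Nash equilibria.

## 4. Stackelberg Game Analysis

### 4.1. Optimistic Formulation

**Proposition 4.** *Under every settlement rule, $V^O=\sum_nD(L_n)$.*

*Proof.* The null option costs at most $D(L_n)$, and the prosumers' costs sum to the profit plus $D(X_{\mathcal N})\ge0$. This gives the upper bound. If each prosumer is offered $(0,D(L_n))$, then acceptance by all is an equilibrium by (2). ■

This equilibrium is a coordination failure: each prosumer leaves the pool because all the others have left. One would expect the pessimistic value to be much smaller.

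**Example 5.** Let the losses be i.i.d. Gaussian, with $d=D(L_1)$. In a competitive pool of $k$ uninsured members, each pays $d/\sqrt k$. The usual divide-and-conquer scheme sells full cover to one prosumer after another, at just below her current cost. It collects less than $\sum_{k\le N}d/\sqrt k<2d\sqrt N$, whereas $V^O=dN$.

### 4.2. Pessimistic Formulation with Competitive Prices

The insurer can do far better than in Example 5. It first sells cover for the whole community's loss to one prosumer, the *broker*. Almost no aggregate risk then remains, so very small contracts determine the prices. The insurer uses these contracts to turn the prices against whoever refuses its next offer.

For an event $A$ of probability $\beta$, let $I_A=\mathbf 1_A-\beta$. Write $\operatorname{osc}W=\operatorname{ess\,sup}W-\operatorname{ess\,inf}W$, and note that $\|W\|_\infty\le\operatorname{osc}W$ for $W\in\mathcal X$.

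**Lemma 6.**

*(a) If $\mathbb P(A)=\beta$, $W\in\mathcal X$ and $\operatorname{osc}W<w$, then $\partial D(wI_A+W)=\{\mathbf 1_A/\beta\}$.*

*(b) For any $z\in Q$ and $Y_1,\dots,Y_N\in\mathcal X$, there is an event $B$ of probability $\beta$ with $\mathbb E[Y_n\mid B]=\mathbb E[zY_n]$ for all $n$.*

*Proof.* In (a), the essential infimum of the variable on $A$ exceeds its essential supremum on $A^c$. The only maximizer therefore puts all its mass on $A$.

For (b), Lyapunov's convexity theorem states that for an integrable random vector $V$ on an atomless space, and any measurable $g$ with values in $[0,1]$, some event $B$ satisfies $\mathbb E[\mathbf 1_BV]=\mathbb E[gV]$. Take $g=\beta z$ and $V=(1,Y_1,\dots,Y_N)$. ■

**Lemma 7.** *Let $Y_1,\dots,Y_N\in\mathcal X$ be nonzero, with none a positive multiple of another, and let $\delta\in(0,1)$. There exist $z_1,\dots,z_N\in Q$ and $\theta\in(0,1)$ such that the numbers $a_n=\mathbb E[z_nY_n]$ satisfy*
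$$a_n>0,\qquad a_n\ge(1-\delta)D(Y_n),\qquad \mathbb E[z_jY_n]\le\theta a_n\quad(j\ne n).$$

*Proof.* Put any inner product, with norm $|\cdot|$, on the span of the $Y_n$. Bounded centered variables separate the points of this finite-dimensional space, so they represent all its linear functionals. Hence there are bounded $v_j\in\mathcal X$ with $\mathbb E[v_jY_n]=\langle Y_j,Y_n\rangle/|Y_j|$. By the strict Cauchy–Schwarz inequality, $\mathbb E[v_jY_n]<\mathbb E[v_nY_n]=|Y_n|$ for $j\neq n$.

Since $\beta<1$, there is $\kappa>0$ with $1+\kappa v_j\in Q$ for all $j$. Choose $z_j^*\in\partial D(Y_j)$ and set
$$z_j=(1-\delta)z_j^*+\delta(1+\kappa v_j).$$
Then $a_n=(1-\delta)D(Y_n)+\delta\kappa|Y_n|$, and $\mathbb E[z_jY_n]<a_n$ for $j\ne n$. Take $\theta$ close enough to one. ■

For a prosumer $m$, define
$$\mu_m=\lim_{\lambda\downarrow0}\frac{D(S)-D(S-\lambda L_m)}{\lambda}.$$
The limit exists by convexity, and $\mu_m\ge-D(-L_m)$ by subadditivity. It is her lowest competitive cost in the absence of the insurer.

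**Theorem 8 (Capture).** *Fix any losses $L\in\mathcal X^N$, any competitive rule, a prosumer $m$ and $\varepsilon>0$. There is an offer for which iterated elimination of strictly dominated options leaves a single profile. This profile is reachable, and its profit is at least*
$$\sum_{n\ne m}D(L_n)+\mu_m-\varepsilon .$$
*At this profile, every prosumer $n\ne m$ buys a contract with $\|J\|_\infty\le\varepsilon$. Both her premium and her total cost are at least $D(L_n)-\varepsilon$.*

*Proof.* Let the broker be $m=N$, and fix $\delta\in(0,1)$.

**Step 1: base positions.** Choose $\lambda>0$ with $D(S)-D(S-\lambda L_N)\ge\lambda(\mu_N-\delta)$, and set $w=\min\{\delta,\lambda\delta/2\}$. If $W\in\mathcal X$, $\|W\|_\infty\le w$ and $z\in\partial D(S+W)$, then
$$\mathbb E[zL_N]\ge\frac{D(S+W)-D(S+W-\lambda L_N)}\lambda\ge\mu_N-2\delta.\tag{3}$$

For $n<N$, let $A_n$ be a tail event of $L_n$, and define
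$$\Delta_n=w5^{-n}(I_{A_n}+H_n),\qquad Y_n=L_n-\Delta_n .$$
Here $H_n\in\mathcal X$ has oscillation at most $1/4$, and is chosen so that $Y_1,\dots,Y_{N-1}$ are linearly independent. These choices can be made successively, because the bounded elements of $\mathcal X$ form an infinite-dimensional space.

Set $Y_N=-\sum_{n<N}Y_n$. Then $\sum_nY_n=0$, and Lemma 7 applies. Take $z_n$, $a_n$ and $\theta$ from that lemma, and choose $K$ with $\theta^K\le\delta$.

**Step 2: menus.** For $0\le r\le K$ and $j\in\mathcal N$, apply Lemma 6(b) to $1+\theta^r(z_j-1)\in Q$. This gives events $B_{r,j}$ of probability $\beta$ with
$$\mathbb E[Y_n\mid B_{r,j}]=\theta^r\,\mathbb E[z_jY_n]\qquad\text{for all }n.\tag{4}$$
Choose $\eta>0$ such that
$$\eta\le w5^{-N},\qquad 2\eta<\delta(1-\theta)\theta^K\min_na_n,$$
and let $U_{r,j}=\eta3^{-(rN+j)}I_{B_{r,j}}$. The oscillations of all these variables sum to less than $\eta/2$.

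Order the pairs $(r,j)$ lexicographically. The oscillation of $U_{r,j}$ exceeds the sum of all later ones. Lemma 6(a) therefore gives the following property.

(∗) If the aggregate position is the sum of a nonempty subfamily of the $U_{r,j}$, then the price is $\mathbf 1_{B_{r,j}}/\beta$, where $(r,j)$ is the first index present.

Set $\tau_n=D(L_n)-\delta$ for $n<N$, and $\tau_N=\mu_N-3\delta$. Besides the null option, offer prosumer $n$ the *levels* $\ell=0,\dots,K$, given by
$$X_n^\ell=Y_n+\sum_{r=\ell}^KU_{r,n},\qquad t_n^\ell=\tau_n-D(Y_n)+(1-\delta)(1-\theta^\ell)a_n .$$
Whatever the others choose, level $0$ costs her at most
$$t_n^0+D(X_n^0)\le\tau_n+\eta<\tau_n+\delta.\tag{5}$$

**Step 3: elimination of the null options.** Suppose that the broker chooses null. The aggregate position is then $S+W$, with
$$\|W\|_\infty\le\sum_{n<N}\operatorname{osc}\Delta_n+\frac\eta2\le\frac{5w}{16}+\frac\eta2\le w.$$
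By (3), her cost is at least $\tau_N+\delta$. By (5), level $0$ strictly dominates her null option.

Now let $n<N$, and suppose that null has been eliminated for the broker and for prosumers $1,\dots,n-1$. If $n$ chooses null, the aggregate position $\sum_j(X_j-Y_j)$ consists of $\Delta_n$, some of the $\Delta_j$ with $j>n$, and some of the $U_{r,j}$. It has the form $w5^{-n}I_{A_n}+W$, where
$$\operatorname{osc}W\le w5^{-n}\Big(\frac14+\frac5{16}\Big)+\frac\eta2<w5^{-n}.$$
By Lemma 6(a), the price is $\mathbf 1_{A_n}/\beta$. Her cost is therefore $D(L_n)=\tau_n+\delta$, and level $0$ strictly dominates null by (5). By induction, all null options are eliminated.

**Step 4: elimination of the lower levels.** We treat the pairs $(r,n)$ with $r<K$ in lexicographic order. At stage $(r,n)$, the remaining levels are those at least $r+1$ for prosumers $j<n$, and those at least $r$ for prosumers $j\ge n$. Every remaining profile falls under (∗), since $\sum_jY_j=0$ and the $U_{K,j}$ are always present.

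If prosumer $n$ chooses level $r$, the first index present is $(r,n)$. By (4), her cost is at least
$$t_n^r+\theta^ra_n-\eta .$$

If she chooses level $r+1$, the first index $(r',j)$ satisfies either $r'=r$ and $j>n$, or $r'\ge r+1$. In both cases Lemma 7 gives $\theta^{r'}\mathbb E[z_jY_n]\le\theta^{r+1}a_n$. Her cost is then at most
$$t_n^{r+1}+\theta^{r+1}a_n+\eta .$$

Since $t_n^{r+1}-t_n^r=(1-\delta)(1-\theta)\theta^ra_n$, moving up saves her at least
$$\delta(1-\theta)\theta^ra_n-2\eta>0 .$$
Thus level $r$ is strictly dominated, and the induction continues.

**Step 5: the outcome.** Only level $K$ survives for each prosumer. Making the dominating moves in the above order is a strictly improving path from the all-null profile, so the outcome is reachable. The premia satisfy
$$t_n^K\ge\tau_n-D(Y_n)+(1-\delta)^3D(Y_n)\ge\tau_n-3\delta D(Y_n).$$
By (∗) and (4), prosumer $n$'s settlement cost is at least $-\delta D(-Y_n)-\eta$. For $n<N$, her contract satisfies $\|L_n-X_n^K\|_\infty\le\delta$.

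Finally, in supremum norm, $Y_n$ is within $\delta$ of $L_n$ for $n<N$, and $Y_N$ is within $\delta$ of $L_N-S$. The numbers $D(\pm Y_n)$ therefore stay bounded as $\delta\to0$. Taking $\delta$ small proves the theorem. ■

**Corollary 9.** *For all losses and every competitive rule,*
$$\Big(1-\frac1{bN}\Big)\sum_nD(L_n)\ \le\ V^P,\ V^R\ \le\ \sum_nD(L_n).$$
*If some prosumer has $L_m=0$, then $V^P=V^R=V^O$.*

*Proof.* The surviving profile is the unique mixed equilibrium. By Theorem 8, both values are at least $V^O-D(L_m)-D(-L_m)$ for every $m$. If $z\in Q$, then $1-\frac b{1-b}(z-1)\in Q$. Hence $D(X)\ge\frac b{1-b}D(-X)$, which gives $D(X)+D(-X)\le D(X)/b$. Choose $m$ with the smallest stand-alone premium. The upper bounds follow from Proposition 4. ■

The offer in Theorem 8 uses securities written on risks other than the buyer's own. Conventional policies are much less powerful.

**Proposition 10.** *Suppose that the losses are independent, and that each prosumer is offered one non-null contract, whose payoff is a function of her own loss. Suppose also that the selected competitive price is a nondecreasing function of the aggregate position. Then the profit is at most $7D(S)/b$ at every reachable profile, and at some mixed Nash equilibrium.*

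Such a price selection always exists, by treating all states at the threshold quantile equally. The proof is in Appendix 7.1.

### 4.3. Pessimistic Formulation with Shapley Settlement

We now allow arbitrary menus again and change the settlement. For nonempty $P\subseteq\mathcal N$, let
$$\alpha_P=\frac{(|P|-1)!\,(N-|P|)!}{N!}=\int_0^1u^{|P|-1}(1-u)^{N-|P|}\,du,$$
so that $\sum_{P\ni n}\alpha_P=1$. The Hart–Mas-Colell potential and the Shapley rule are
$$\Phi(X)=\sum_{P\ne\emptyset}\alpha_PD(X_P),$$
$$c_n^{\rm Sh}(X)=\Phi(X)-\Phi(X^{\mathcal N\setminus n})=\sum_{P\ni n}\alpha_P\big[D(X_P)-D(X_{P\setminus n})\big].$$
Sublinearity gives
$$\Phi(X)\ge D(X_{\mathcal N}),\qquad \Phi(X)-\Phi(X_n',X_{-n})\le D(X_n-X_n').\tag{6}$$
By (6) and the efficiency of the Shapley value, $c^{\rm Sh}$ is a settlement rule.

**Theorem 11.** *Let $L\in\mathcal X^N$ be arbitrary.*

*(i) Under Shapley settlement, for every offer, every maximal strictly improving path ends at a pure equilibrium. At every reachable profile, both the profit and the prosumers' total cost are at most $\Phi(L)$.*

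*(ii) Under Shapley settlement, $V^P=V^R=\Phi(L)$.*

*(iii) Every settlement rule has $V^R\ge\Phi(L)$. The Shapley rule is the only one that attains equality for all $L$.*

*Proof.* **(i)** When one prosumer changes her option, her cost changes by exactly the change in $\sum_nt_n+\Phi(X)$. This quantity starts at $\Phi(L)$ and decreases along improving paths, which must therefore be finite. At a reachable profile, (6) gives
$$\sum_nt_n\le\sum_nt_n+D(X_{\mathcal N})\le\sum_nt_n+\Phi(X)\le\Phi(L).$$

**(iii)** For an ordering $\sigma$ of $\mathcal N$, let $P_n$ consist of $n$ and her successors, and put $T_\sigma(L)=\sum_nc_n(L^{P_n})$. Offer prosumer $n$ full cover at the premium $c_n(L^{P_n})-\varepsilon$. Accepting in the order $\sigma$ is a strictly improving path. Its endpoint is an equilibrium, because a lone deviator pays $D(L_n)$ by (2). Thus $V^R\ge T_\sigma(L)$ for every $\sigma$.

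Under a uniformly random ordering, $P_n=P$ has probability $\alpha_P$ for each $P\ni n$. By (2), the average of $T_\sigma(L)$ is
$$\sum_P\alpha_P\sum_{n\in P}c_n(L^P)\ge\Phi(L).$$
This proves $V^R\ge\Phi(L)$. By (i), the Shapley rule attains equality.

If a rule attains equality for all $L$, then $T_\sigma(L)=\Phi(L)$ for all $\sigma$ and $L$. Evaluate this identity at $X$ with $n$ first. Then evaluate it at $X^{\mathcal N\setminus n}$ with $n$ moved to the end. Subtracting, and using $c_n(0)=0$, gives $c_n(X)=\Phi(X)-\Phi(X^{\mathcal N\setminus n})$.

**(ii)** It remains to show that $V^P\ge\Phi(L)$. We sell proportional cover at a small discount, as in the price incentives of Shilov et al. (2023), after smoothing the losses.

Fix $\delta\in(0,1)$ and a bounded $G\in\mathcal X$ with a continuous law. Choose $L_n'$ to be a centered simple variable plus a positive multiple of $G$, with $\mathbb E|L_n'-L_n|<\beta\delta$. Every combination of the $L_n'$ with nonnegative coefficients, not all zero, has a continuous law. At such a combination, $\partial D$ is a singleton and $D$ is Gateaux differentiable.

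For $s\in[0,1]^N$, define
$$F(s)=\Phi(s_1L_1',\dots,s_NL_N'),\qquad g_n=\sum_{P\ni n}\alpha_P\mathbb E[z_PL_n'],$$
where $z_P\in\partial D(L_P')$. Then $F(s)\ge g\cdot s$, with equality at $s=(1,\dots,1)$. For $h\in(0,1)$, let
$$d_n(s)=\frac{F(s)-F(s-hs_ne_n)}h,$$
where $e_n$ is the $n$th unit vector. By (6), $d_n(s)\le s_nD(L_n')$.

As $h\downarrow0$, the continuous function $\sum_nd_n$ increases by convexity. Its limit is $F$, by differentiability and Euler's identity applied to each term $D(\sum_{n\in P}s_nL_n')$. Terms whose coefficients all vanish contribute zero. By Dini's theorem, we can fix $h$ so that
$$\sum_nd_n(s)\ge F(s)-\delta^2\ge g\cdot s-\delta^2\qquad\text{on }[0,1]^N.\tag{7}$$

Choose $K$ with $(1-h)^K(D(L_n')+|g_n|)\le\delta^2/N$ for all $n$. Offer prosumer $n$ the options
$$\big(s_nL_n',\ (1-\delta)(1-s_n)g_n-\delta\big),\qquad s_n\in\{1,\ 1-h,\ \dots,\ (1-h)^K\}.$$
By (6), the option $s_n=1$ strictly dominates null. Replacing $s_n$ by $(1-h)s_n$ saves her $h[d_n(s)-(1-\delta)g_ns_n]$.

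Consider any mixed equilibrium. Conditionally on any value $s_n>(1-h)^K$ in its support, this saving has nonpositive expectation. At $s_n=(1-h)^K$, the bracket is at most $\delta^2/N$. Hence
$$\mathbb E\big[d_n(s)-(1-\delta)g_ns_n\big]\le\delta^2/N .$$
Summing over $n$ and using (7) gives $\mathbb E[g\cdot s]\le2\delta$. The expected profit is therefore at least $(1-\delta)(\Phi(L')-2\delta)-N\delta$, which tends to $\Phi(L)$ as $\delta\to0$. ■

#### 4.3.1. Size of the Insurer's Profit

A community acting as a single buyer would pay at most $D(S)$. The next theorem compares $\Phi(L)$ with this benchmark.

**Theorem 12.**

*(i) For square-integrable losses with arbitrary dependence,*
$$D(S)\le\Phi(L)\le D(S)+\frac\pi2\sqrt{\frac{1-\beta}\beta\sum_n\operatorname{Var}L_n}.$$

*(ii) For independent integrable losses,*
$$\Phi(L)\le\Big(9+\frac12\ln\frac1b\Big)D(S).$$
*The coefficient $\frac12$ is best possible as $b\to0$.*

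*(iii) For independent integrable losses and $\beta=\frac12$, we have $\Phi(L)\le2D(S)$. The constant $2$ is best possible.*

*Proof.* Let $P(u)$ be a random set that contains each prosumer independently with probability $u$. Let $f(u)$ be the average of $D(L_{P(u)})$ over this choice. Then
$$\Phi(L)=\int_0^1f(u)\,\frac{du}u.\tag{8}$$
Every $z\in Q$ has variance at most $(1-\beta)/\beta$, so $D(X)^2\le\frac{1-\beta}\beta\mathbb EX^2$ on $\mathcal X$. Write
$$L_{P(u)}=uS+\sum_n(\mathbf 1_{n\in P(u)}-u)L_n .$$
The coefficients in the last sum are centered, mutually independent, and independent of the losses. The cross terms in its second moment therefore vanish. Sublinearity and Jensen's inequality give
$$f(u)\le uD(S)+\sqrt{\tfrac{1-\beta}\beta\,u(1-u)\textstyle\sum_n\operatorname{Var}L_n}.$$
Since $\int_0^1\sqrt{(1-u)/u}\,du=\pi/2$, this proves the upper bound in (i). The lower bound is (6). Parts (ii) and (iii) are proved in Appendix 7.2. ■

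#### 4.3.2. Fairness

Competitive settlement never charges a coalition $C$ more than $D(X_C)$. The Shapley rule need not have this core property (Denault, 2001). However, any overcharge is controlled by Theorem 12 applied to the coalition's own positions.

**Proposition 13.** *For all $X\in\mathcal X^N$ and $C\subseteq\mathcal N$, we have $\sum_{n\in C}c_n^{\rm Sh}(X)\le\Phi(X^C)$.*

*Proof.* For $z_P\in\partial D(X_P)$ and $n\in P$, we have $D(X_P)-D(X_{P\setminus n})\le\mathbb E[z_PX_n]$. The sum of these terms over $n\in C\cap P$ is at most $D(X_{P\cap C})$. Multiply by $\alpha_P$ and sum over $P$. ■

## 5. Numerical Illustration

Table 1 evaluates our formulas for the Gaussian community of Example 5, in units of one stand-alone premium. Here $\mu_m=N^{-1/2}$ and $\Phi(L)=\sum_{k\le N}k^{-1/2}$.

| | $N=25$ | $N=100$ | $N=400$ |
|---|---|---|---|
| Pooled premium $D(S)$ | 5 | 10 | 20 |
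| $V^P$, Shapley settlement | 8.64 | 18.59 | 38.56 |
| $V^P$, competitive settlement (lower bound) | 24.20 | 99.10 | 399.05 |
| $V^O$, any settlement | 25 | 100 | 400 |

*Table 1: The pooled premium and the insurer's values.*

## 6. Concluding Remarks

A complete competitive market shares risk efficiently among CVaR prosumers, yet an informed insurer can take almost all the gains from pooling in a large community. Shapley settlement keeps the allocation of risk and changes only the cash payments. It reduces the insurer's pessimistic and reachable values to the potential $\Phi(L)$. No settlement rule removes the optimistic coordination failure of Proposition 4.

Three questions remain open. The first is whether the broker's share in Theorem 8 can also be extracted when every prosumer bears risk. The second is whether Proposition 10 extends to menus of several policies. The third concerns robustness: our construction uses exact knowledge of the losses and the sensitivity of CVaR prices near zero aggregate risk, and we have not determined how much of it survives incomplete information or noise trading.

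## 7. Appendix

### 7.1. Proof of Proposition 10

Let $\psi_P$ be the characteristic function of $L_P$, and let $q_P(a)=\sup_x\mathbb P(x\le L_P\le x+a)$. Esseen's inequality (Petrov, 1975, Chapter III) states that, for $a>0$,
$$q_P(a)\le\Big(\frac{96}{95}\Big)^2a\int_{|s|\le1/a}|\psi_P(s)|\,ds .$$
Define the nondecreasing set function
$$\Gamma(P)=\frac7{\pi\beta}\int_{\mathbb R}\frac{1-|\psi_P(s)|}{s^2}\,ds .$$
We have $|\psi_{\mathcal N}(s)|\ge\mathbb E\cos(s(S-v))$ for every $v$, and $\int(1-\cos sx)s^{-2}ds=\pi|x|$. With (1), this gives
$$\Gamma(\mathcal N)\le\frac7\beta D_{1/2}(S)\le\frac7bD(S).$$

**Cost of remaining uninsured.** Suppose that $n\notin P$, and that $n$ and all members of $P$ choose null. The aggregate position is $L_n+Y$, where $Y$ is independent of $L_n$ and equals $L_P$ plus an independent variable. The price is $\varphi(L_n+Y)$, with $\varphi$ nondecreasing and valued in $[0,1/\beta]$.

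Writing $\varphi$ as an integral of indicators of half-lines shows that
$$0\le\mathbb E[\varphi(x+Y)-\varphi(x'+Y)]\le q_P(x-x')/\beta\qquad(x>x').$$
Let $\tilde L$ be the difference of two independent copies of $L_n$. Symmetrization and Esseen's inequality give
$$c_n=\mathbb E[L_n\varphi(L_n+Y)]\le\frac{\mathbb E\big[|\tilde L|\,q_P(|\tilde L|)\big]}{2\beta}\le\frac{(96/95)^2}{2\beta}\int\mathbb E\big[\tilde L^2\mathbf 1_{|s\tilde L|\le1}\big]\,|\psi_P(s)|\,ds .$$
Since $1-\cos x\ge\frac{11}{24}x^2$ for $|x|\le1$,
$$\tfrac{11}{24}s^2\,\mathbb E\big[\tilde L^2\mathbf 1_{|s\tilde L|\le1}\big]\le1-|\psi_{\{n\}}(s)|^2\le2\big(1-|\psi_{\{n\}}(s)|\big).$$
Using $(96/95)^2\cdot\frac{24}{11}<7/\pi$ and $\psi_{P\cup n}=\psi_P\psi_{\{n\}}$, we obtain
$$c_n\le\Gamma(P\cup n)-\Gamma(P).\tag{9}$$

**A group that stays in the pool.** Let $t_n$ be the premium offered to prosumer $n$. Start with $C=\mathcal N$. As long as some $n\in C$ has $t_n<\Gamma(C)-\Gamma(C\setminus n)$, remove her from $C$. By telescoping, the positive parts of the removed premia sum to at most $\Gamma(\mathcal N)$.

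For a member $n$ of the final set $C$, accepting costs at least $t_n$. Indeed, her centered position is independent of the others and $\varphi$ is nondecreasing, so $c_n\ge0$. By (9), null costs her at most $t_n$ whenever the rest of $C$ chooses null.

Consequently, no member of $C$ ever moves along a strictly improving path from the all-null profile. Moreover, any mixed equilibrium of the game among the other prosumers, with $C$ held at null, is an equilibrium of the full game. In both cases the profit is at most $\Gamma(\mathcal N)$. ■

### 7.2. Proof of Theorem 12 (ii) and (iii)

By (1), replacing $(\beta,L)$ with $(1-\beta,-L)$ multiplies $\Phi(L)$ and $D(S)$ by the same factor. We may therefore assume $\beta\le1/2$. By independence, $L_P$ is a conditional expectation of $L_{P'}$ whenever $P\subseteq P'$. Hence $D(L_P)$ is nondecreasing in $P$, and $f(u)\le D(S)$.

**A comparison inequality.** Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $\beta$. We claim that, for $u_j\ge0$ with $\sum_{j\le k}u_j\le1$,
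$$D\Big(\sum_{j\le k}f(u_j)(\xi_j-\beta)\Big)\le(1-\beta)D(S).\tag{10}$$

Fix disjoint sets $P_1,\dots,P_k$. By law invariance, we may work on a product space on which $\xi_j$ indicates a tail event of $L_{P_j}$ and the pairs $(L_{P_j},\xi_j)$ are independent. Then
$$\mathbb E\Big[\sum_jL_{P_j}\,\Big|\,\xi\Big]=\frac1{1-\beta}\sum_jD(L_{P_j})(\xi_j-\beta).$$
This proves (10) with $D(L_{P_j})$ in place of $f(u_j)$. Now assign each prosumer independently to $P_j$ with probability $u_j$, and to no set with the remaining probability. The left side of (10) is convex in its coefficients, so Jensen's inequality proves the claim.

**Small $u$.** For $u\le\beta/32$, take $k=\lfloor1/u\rfloor\ge1/(2u)$ and $T=\sum_{j\le k}(\xi_j-\beta)$. Its variance $\sigma^2=k\beta(1-\beta)$ is at least one, so $\mathbb ET^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|T|\ge\sigma/2$. Since $|v|\le\mathbb E|T-v|$ for every $v$,
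$$D(T)\ge D_{1/2}(T)\ge\mathbb E|T|/2\ge\sigma/4.$$
Applying (10) with all $u_j=u$ yields $f(u)\le\sqrt{32u/\beta}\,D(S)$. Together with $f\le D(S)$, this gives
$$\int_0^\beta f(u)\,\frac{du}u\le(2+\ln32)D(S).\tag{11}$$

If $\beta>1/64$, the rest of (8) is at most $D(S)\ln(1/\beta)\le\big(\tfrac12\ln(1/\beta)+\ln8\big)D(S)$, and the bound in (ii) follows.

**Intermediate $u$.** Let $\beta\le1/64$. The involution $u\mapsto u'=\beta/(64u)$ preserves the interval $[\beta,1/64]$ and the measure $du/u$. For $u$ in this interval, use (10) with two families: $k=\lfloor1/(2u)\rfloor$ copies of $u$, and $k'=\lfloor1/(2u')\rfloor$ copies of $u'$.

Since $k\beta\le1/2$, the probability that some $\xi_j$ in the first family equals one is at least $k\beta/2\ge\beta/(8u)$. For the second family it is at least $\beta/(8u')$. The event $E$ that both occur thus has probability at least $\beta^2/(64uu')=\beta$, so $\mathbf 1_E/\mathbb P(E)\in Q$. Testing (10) against this density gives
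$$(1-k\beta)f(u)+(1-k'\beta)f(u')\le D(S).$$
Hence $f(u)+f(u')\le\big(1+\frac\beta{2u}+\frac\beta{2u'}\big)D(S)$. Integrating against $du/u$ yields
$$\int_\beta^{1/64}f(u)\,\frac{du}u\le\Big(\frac12\ln\frac1{64\beta}+\frac12\Big)D(S).$$
The interval $[1/64,1]$ contributes at most $D(S)\ln64$. Adding (11), we obtain
$$\Phi(L)\le\Big(\frac12\ln\frac1\beta+\frac52+\ln256\Big)D(S),$$
and $\frac52+\ln256<9$.

**Sharpness in (ii).** Take $L_n=\xi_n-\beta$. Every nonempty $P$ has $D(L_P)\ge1-\beta$, so $\Phi(L)\ge(1-\beta)\sum_{k\le N}1/k$. Taking $v=1-N\beta$ in the definition of $D$ gives
$$D(S)\le1+\frac1\beta\,\mathbb E\Big(\sum_n\xi_n-1\Big)^+\le1+\binom N2\beta .$$
With $N=\lfloor\beta^{-1/2}/\ln(1/\beta)\rfloor$ and $\beta\to0$, the ratio $\Phi(L)/D(S)$ is at least $(\frac12-o(1))\ln(1/\beta)$.

**Part (iii).** Let $S_0=0,S_1,\dots,S_N$ be the partial sums of the losses in a uniformly random order. We use two published results.

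- Kac's (1954) identity for randomly ordered sums states that $\sum_{k=1}^N\mathbb ES_k^+/k=\mathbb E\max_{0\le k\le N}S_k$.
- For independent centered summands in any fixed order, Choi and Klass (1997) prove that $\mathbb E[(\max_{0\le k\le N}S_k)\vee\operatorname{med}S]\le\mathbb E|S-\operatorname{med}S|$.

For $\beta=1/2$, equation (1) gives $D(L_P)\le2\mathbb EL_P^+$ and $D(S)=\mathbb E|S-\operatorname{med}S|$. Therefore
$$\Phi(L)\le2\sum_{k=1}^N\frac{\mathbb ES_k^+}k=2\,\mathbb E\max_{0\le k\le N}S_k\le2D(S).$$
For i.i.d. Gaussian losses the ratio is $N^{-1/2}\sum_{k\le N}k^{-1/2}$, which tends to $2$. ■
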